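# Limits of Step-Size Selection for the One-Step Adjoint Method in Sine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flynn derived a step-size that guarantees descent for the one-step adjoint method and asked how to select it optimally. We study this question for his network model, with $N$ sine units and an arbitrary weight matrix of norm at most a fixed $\beta<1$. His rule can be too small by a factor of order $\sqrt N$.

Suppose the step-size must give descent for every target, initial parameter and set of adapted units. On layered networks, a polynomial-time rule comes within $O(N^\gamma)$ of the optimum, where $\gamma=\ln K_G/(2\ln(K_G/\beta))$ and $K_G$ is Grothendieck's constant. Assuming the Unique Games Conjecture and P ≠ NP, no smaller exponent is possible. Assuming only P ≠ NP, the lower bound holds with $\pi/2$ in place of $K_G$.

When all units are adapted, a step-size independent of $N$ suffices for $\beta\le0.46$. For $\beta\ge0.99$, no polynomial-time rule improves on the exponent $1/2$ unless P = NP.

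## I. INTRODUCTION

The one-step adjoint method optimizes the equilibrium of a contracting network by interleaving single updates of the state, the adjoint and the parameter. Flynn [1] showed that the true objective decreases at every iteration when the step-size is small and the initial state is accurate. His step-size is computed from derivative bounds, and it can be very conservative. On his ring of 30 units it is about $10^{-6}$, while instability is first observed near $10^{-1}$. He leaves open how the step-size should best be selected. Here we show how much of such a gap an efficient procedure can recover.

We use the model of [1, Section VI], with general connections. A *network* is a matrix $V\in\mathbb R^{N\times N}$ with spectral norm $\|V\|\le\beta<1$. For biases $w$ and a target $t$, the dynamics and the cost are

$$f(x,w)=V\sin x+w,\qquad e(x)=\sum_j\log\cosh(x_j-t_j).$$

Scalar functions act coordinatewise. The objective is $E(w)=e(x^*(w))$, where $x^*(w)$ is the fixed point of $f(\cdot,w)$. Writing $C(x)=\operatorname{diag}(\cos x)$, the method is

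$$\begin{aligned}
x_{n+1}&=V\sin x_n+w_n,\\
y_{n+1}&=C(x_n)V^Ty_n+\tanh(x_n-t),\\
w_{n+1}&=w_n-\epsilon\,\Pi y_{n+1}.
\end{aligned}\tag{1}$$

The coordinate projection $\Pi$ selects the units that are adapted. The remaining biases act as fixed inputs.

Call $\epsilon>0$ *safe* for $V$ if $E(w_n)$ is nonincreasing for every $t$, $w_0$ and $\Pi$, when $(x_0,y_0)$ is the equilibrium for $w_0$. Let $\epsilon^*(V)$ be the supremum of the safe step-sizes. A *rule with ratio* $R(N)$ is an algorithm that reads $V$ and returns a safe $\epsilon\ge\epsilon^*(V)/R(N)$.

With the bound $\|\nabla e\|\le\sqrt N$, the recipe of [1] returns a safe step-size of order $N^{-1/2}$. We will see that its ratio is $\Theta(\sqrt N)$, already on rings. The main result identifies the best exponent for *layered* networks, a class defined in Section II that contains long rings and ordinary multilayer networks. Put

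$$\gamma(K)=\frac{\ln K}{2\ln(K/\beta)}.$$

**Theorem 1.1:** Fix a rational $\beta\in(0,1)$.

(a) There is a polynomial-time rule that is safe on all networks and has ratio $O(N^{\gamma(K_G)})$ on layered networks.

(b) Unless P = NP, no polynomial-time rule has ratio $O(N^{\gamma(\pi/2)-\eta})$ on layered networks, for any $\eta>0$. Under the Unique Games Conjecture the same holds with $K_G$ in place of $\pi/2$.

At the value $\beta=3/4$ used in [1], we have $\gamma(\pi/2)>0.305$ and $0.32<\gamma(K_G)<0.34$. Both exponents tend to $1/2$ as $\beta\to1$.

If descent is required only for $\Pi=I$, progress at many units can hide an overshoot at a few. The answer then changes qualitatively with $\beta$.

**Theorem 1.2:** Define safety using only $\Pi=I$. There is an absolute constant $c>0$ such that the following hold.

(a) If $\beta\le0.46$, every $\epsilon\le c$ is safe for every network.

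(b) For the symmetric star with $M$ leaves and $\|V\|=3/4$, no $\epsilon\in[2/\sqrt M,c]$ is safe. On the same network, exact gradient descent is monotone for every $\epsilon\le c$.

(c) If $\beta\ge0.99$, no polynomial-time rule has ratio $O(N^{1/2-\eta})$ for any $\eta>0$, unless P = NP.

Section III shows that $\epsilon^*$ is determined, up to constants, by the largest influence that one unit can exert on the network. Section IV estimates this influence, losing a factor $K_G$ per layer. Section V builds networks in which every layer forces that loss. Section VI proves Theorem 1.2.

### A. Related Work

The iteration descends from recurrent back-propagation [2], [3]. A version with an adaptive number of inner steps appears in [4]. Closely related single-loop methods are studied in bilevel optimization [5], [6], with recent attention to sharp step-sizes [7]. Those results concern the worst case over a class of problems, whereas we compare a rule with the best step-size for the network it is given. Proposition 3.1 is the invariance argument of [1], with the adjoint error expanded about its equilibrium as is usual in the bilevel literature.

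The closest techniques come from Lipschitz estimation for neural networks. Hardness results for ReLU networks appear in [8], [9], and semidefinite upper bounds in [10], [11]. Wang, Prakriya and Jha [12] observed that for one hidden layer with free activation slopes, the problem is an $\infty\to1$ norm computation. It therefore admits a $K_G$-approximation, as in Alon and Naor [13]. The program in Section IV is a relative of these relaxations.

Our hardness proofs start from [15], [16]. The additional step is to compose their gap once per layer while preserving contraction. To our knowledge, the resulting exponents and their connection to step-size selection are new.

## II. ASSUMPTIONS

The number $\beta$ is fixed, $\delta=1-\beta$, and $N\ge2$. Implied constants may depend on $\beta$. Inputs to algorithms are rational, and unmarked norms are Euclidean or spectral.

We write $\mathbf 1_i$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. The set $\mathcal D$ consists of diagonal matrices with entries in $[-1,1]$, and a *sign matrix* is one with diagonal entries $\pm1$. Let

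$$p=\lceil \ln N/(2\ln(1/\beta))\rceil,\qquad\text{so that }\beta^p\sqrt N\le1.$$

**Definition 2.1:** Draw an edge $i\to j$ when $V_{ji}\ne0$, and let $S_k(i)$ be the set of endpoints of walks of length $k$ from $i$. The network is *layered* if $S_1(i),\dots,S_p(i)$ are pairwise disjoint for each $i$.

For a real matrix $B$, define

$$\|B\|_{\infty\to1}=\max_{\|x\|_\infty\le1}\|Bx\|_1,\qquad \operatorname{sdp}(B)=\sup\sum_j\Big\|\sum_hB_{jh}\xi_h\Big\|,$$

where the $\xi_h$ range over the unit ball of a Hilbert space. We use two published facts.

**Fact 2.2** (Grothendieck's inequalities, see [14])**:** We have $\operatorname{sdp}(B)\le K_G\|B\|_{\infty\to1}$, where the best constant satisfies $1.676<K_G<1.783$. For positive semidefinite $B$ the inequality holds with constant $\pi/2$.

**Fact 2.3:** For positive semidefinite $B$, approximating $\|B\|_{\infty\to1}$ within any constant factor below $\pi/2$ is NP-hard [15]. For general $B$, under the Unique Games Conjecture, this holds for any constant factor below $K_G$ [16].

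## III. DESCENT CRITERIA

Define the *influence* of a network by

$$\Lambda=1+\max_i\max_{D\in\mathcal D}\|(I-VD)^{-1}V\mathbf 1_i\|_1.$$

Write $z=(x,y)$, and let $z^*(w)=(x^*,y^*)$ be the equilibrium. Implicit differentiation gives

$$y^*=\nabla E(w)=(I-C(x^*)V^T)^{-1}r,\qquad r=\tanh(x^*-t).$$

Since $(V^Ty^*)_i=\langle r,(I-VC(x^*))^{-1}V\mathbf 1_i\rangle$, it follows that

$$\|V^Ty^*\|_\infty\le\Lambda-1.\tag{2}$$

The first proposition gives a sufficient condition. As in [1], it allows an inexact initial state. Set $\|z\|_Z=(2\Lambda/\delta)\|x\|+\|y\|$ and $g_n=\Pi\nabla E(w_n)$.

**Proposition 3.1:** If $\epsilon\le\delta^3/(33\Lambda)$ and $\|z_0-z^*(w_0)\|_Z\le\|g_0\|/4$, then

$$E(w_{n+1})\le E(w_n)-\tfrac\epsilon2\|g_n\|^2\quad\text{for all }n.$$

In particular $\epsilon$ is safe and $g_n\to0$.

*Proof:* Let $z^+$ be the update of $z$ at parameter $w$. Then $\|x^+-x^*\|\le\beta\|x-x^*\|$, and

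$$y^+-y^*=C(x)V^T(y-y^*)+(C(x)-C(x^*))V^Ty^*+\tanh(x-t)-r.$$

By (2),

$$\|y^+-y^*\|\le\beta\|y-y^*\|+\Lambda\|x-x^*\|.\tag{3}$$

Hence $\|z^+-z^*\|_Z\le(1-\delta/2)\|z-z^*\|_Z$.

The map $x^*$ is $1/\delta$-Lipschitz. The update of $y$ does not involve $w$, so applying (3) to $z=z^*(w')$ shows that $y^*$ is $\Lambda/\delta^2$-Lipschitz. Thus $z^*$ is $3\Lambda/\delta^2$-Lipschitz into $\|\cdot\|_Z$.

Put $s=\epsilon\Lambda/\delta^2\le\delta/33$ and suppose $\|z_n-z^*(w_n)\|_Z\le\|g_n\|/4$. Then $\|\Pi y_{n+1}-g_n\|\le\|g_n\|/4$, so $\|w_{n+1}-w_n\|\le\frac54\epsilon\|g_n\|$. Therefore

$$\|z_{n+1}-z^*(w_{n+1})\|_Z\le\tfrac14\big(1-\tfrac\delta2+15s\big)\|g_n\|\le\tfrac14\big(1-\tfrac54s\big)\|g_n\|\le\tfrac14\|g_{n+1}\|.$$

The hypothesis thus holds for all $n$. The Lipschitz bound on $\nabla E$ now gives

$$E(w_{n+1})-E(w_n)\le\big(-\tfrac34+\tfrac{25}{32}s\big)\epsilon\|g_n\|^2\le-\tfrac\epsilon2\|g_n\|^2.$$

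Since $E\ge0$, we have $g_n\to0$. ∎

This condition is necessary on every network, up to a constant.

**Proposition 3.2:** No $\epsilon>2/(\delta^2\Lambda)$ is safe.

*Proof:* Let $i$ and $D$ attain the maximum in $\Lambda$, and let $D^0$ be $D$ with its $i$th entry set to zero. Put

$$u=(I-VD)^{-1}V\mathbf 1_i,\qquad u^0=(I-VD^0)^{-1}V\mathbf 1_i,\qquad H=1+\sum_{j\ne i}|u^0_j|.$$

Both vectors have norm at most $\beta/\delta$, and $u=(1+D_{ii}u_i)u^0$. Hence

$$\Lambda\le1+(H-1+\beta/\delta)/\delta\le H/\delta^2.$$

So $\epsilon H>2$. Fix $\tau\in(0,1)$ with $\epsilon(1+\tau(H-1))>2$.

Choose $x$ with $C(x)=D^0$ and $x_i=-\pi/2$, and set $w=x-V\sin x$. Choose $t$ so that $r_i=0$ and $r_j=\tau\operatorname{sign}u^0_j$ for $j\neq i$. Differentiating the fixed-point equation shows that $s\mapsto x^*(w+s\mathbf 1_i)$ has first derivative $\mathbf 1_i$ and second derivative $u^0$ at zero. Thus $\psi(s)=E(w+s\mathbf 1_i)$ satisfies

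$$\psi'(0)=0,\qquad\psi''(0)=1+\tau(H-1).$$

Adapt only unit $i$, and start at the equilibrium for $w+s\mathbf 1_i$. The first update is an exact gradient step, which sends $s$ to $(1-\epsilon\psi''(0))s+O(s^2)$. This increases $\psi$ for small $s\ne0$. ∎

Together the propositions give

$$\frac{\delta^3}{33\Lambda}\le\epsilon^*\le\frac2{\delta^2\Lambda}.\tag{4}$$

The general bounds $1\le\Lambda\le\sqrt N/\delta$ show that a step-size of order $N^{-1/2}$ has ratio $O(\sqrt N)$. On a ring, $V$ also contracts in $\ell_1$, so $\Lambda\le1/\delta$ and this ratio is attained. For example, $\epsilon=10^{-4}$ is safe on rings of every size when $\beta=3/4$.

## IV. STEP-SIZE SELECTION

By (4), selecting a step-size amounts to bounding $\Lambda$ from above. Fix a unit $i$ and define

$$a_k=\max_{D_1,\dots,D_{k-1}\in\mathcal D}\|VD_{k-1}\cdots VD_1V\mathbf 1_i\|_1\le\beta^k\sqrt N.$$

For $k\le p$ we relax this maximum. The variables are positive semidefinite matrices $Y_1,\dots,Y_{k-1}$. Set

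$$X_1=V\mathbf 1_i\mathbf 1_i^TV^T,\qquad X_{l+1}=VY_lV^T,\qquad\sigma_l=\sqrt{\operatorname{diag}X_l}.$$

Let $s_k$ be the maximum of $\|\sigma_k\|_1$ subject to

$$(Y_l)_{jj}\le(X_l)_{jj}+\zeta^2,\qquad\zeta=1/(pN2^p).$$

The objective is concave. The feasible set is bounded and, because of $\zeta$, contains a ball of inverse-polynomial radius. So the ellipsoid method computes a rational $\hat s_k\in[s_k,s_k+1]$ in polynomial time.

**Proposition 4.1:** For every network and $k\le p$,

$$a_k\le s_k\le\min\{K_G^{k-1}a_k,\ \beta^k\sqrt N\}+1.$$

*Proof:* Rank-one matrices give $a_k\le s_k$. Taking traces gives $\|\sigma_{l+1}\|\le\beta(\|\sigma_l\|+\zeta\sqrt N)$, and hence $s_k\le\beta^k\sqrt N+1$.

For the remaining bound, fix an optimal solution. We construct nonnegative vectors $c_l$ backwards from $c_k=\mathbf 1$. The matrix $Y_l$ is the Gram matrix of vectors $\xi_h$ with $\|\xi_h\|\le(\sigma_l)_h+\zeta$, and

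$$\langle c_{l+1},\sigma_{l+1}\rangle=\sum_j(c_{l+1})_j\Big\|\sum_hV_{jh}\xi_h\Big\|.$$

Apply Fact 2.2 to $B_{jh}=(c_{l+1})_jV_{jh}((\sigma_l)_h+\zeta)$. It gives a sign matrix $\Omega_{l+1}$ such that

$$\langle c_{l+1},\sigma_{l+1}\rangle\le K_G\langle c_l,\sigma_l+\zeta\mathbf 1\rangle,\qquad c_l:=|V^T\Omega_{l+1}c_{l+1}|.$$

Each $c_l$ has norm at most $\sqrt N$, so $\|c_l\|_1\le N$. Iterating and using $K_G<2$,

$$s_k\le K_G^{k-1}\langle c_1,|V\mathbf 1_i|\rangle+1.$$

Write every absolute value as multiplication by a sign matrix. The last inner product becomes $\mathbf 1^T\Omega VD_{k-1}\cdots D_1V\mathbf 1_i$ for sign matrices $\Omega,D_l$, which is at most $a_k$. ∎

*Proof of Theorem 1.1(a):* Compute

$$\hat\Lambda=\frac1\delta+\max_i\sum_{k\le p}\hat s_k$$

and return $\epsilon=\delta^3/(33\hat\Lambda)$. The Neumann series and $\sum_{k>p}a_k\le\beta/\delta$ give $\Lambda\le\hat\Lambda$, so this step-size is safe.

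Suppose the network is layered and $k\le p$. Given $D_1,\dots,D_{k-1}$ attaining $a_k$, let $D$ agree with $D_l$ on $S_l(i)$ for $l<k$ and vanish elsewhere. The Neumann series for $(I-VD)^{-1}V\mathbf 1_i$ then stops after $k$ terms. These have disjoint supports, and the last has $\ell_1$ norm $a_k$. Thus $a_k\le\Lambda$, and

$$\hat\Lambda\le\frac1\delta+2p+\Lambda\sum_{k\ge1}\min\{K_G^k,\beta^k\sqrt N\}.$$

The two geometric sequences cross at the value $N^{\gamma(K_G)}$. Hence $\hat\Lambda=O(N^{\gamma(K_G)}\Lambda)$, and (4) gives the ratio. ∎

## V. CONSTRAINTS ON EFFICIENT RULES

In this section $K=\pi/2$, or $K=K_G$ if the Unique Games Conjecture is assumed. We first put Fact 2.3 in a form compatible with contraction.

A *triple* consists of a rational $m\times m$ matrix $A$ with $\|A\|\le1$ and nonnegative rational unit vectors $a,b$. Its value is

$$\operatorname{val}=\max_{D\in\mathcal D}\langle b,|ADa|\rangle\le1.$$

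**Proposition 5.1:** Fix rationals $1/K<v<\lambda<1$. Unless P = NP, no polynomial-time algorithm distinguishes triples with $\operatorname{val}\ge\lambda$ from triples with $\operatorname{val}\le v$.

*Proof:* Choose $K'>K$ with $\lambda K'<K$, and let $B\neq0$ be an instance from Fact 2.3. By semidefinite duality, $\operatorname{sdp}(B)$ is the infimum of $(\|\alpha\|_1+\|\alpha'\|_1)/2$ over positive vectors with

$$\|\operatorname{diag}(\alpha)^{-1/2}B\operatorname{diag}(\alpha')^{-1/2}\|\le1.$$

This is the Grothendieck factorization, see [17]. Solving the program approximately, normalizing $\sqrt\alpha$ and $\sqrt{\alpha'}$, and rounding gives in polynomial time a rational factorization

$$B=s\operatorname{diag}(b)A\operatorname{diag}(a),\qquad\|A\|,\|a\|,\|b\|\le1,\qquad s\le K'\|B\|_{\infty\to1}.$$

We can make $a$ and $b$ unit vectors by adding coordinates on which $A$ vanishes. Indeed, binary expansion writes any positive rational as a sum of polynomially many rational squares.

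Now $\operatorname{val}=\|B\|_{\infty\to1}/s$ lies in $[1/K',1]$. A distinguishing algorithm certifies either $\operatorname{val}>v$ or $\operatorname{val}<\lambda$. This determines $\|B\|_{\infty\to1}$ within the factor $\max\{1/v,\lambda K'\}<K$. ∎

Repeating $A$ in successive layers need not multiply the gap, since its output does not have the profile $a$. Restoring that profile in separate layers would cost further factors of $\beta$ and lower the exponent. We instead use one layer that collects the previous output, applies $A$, and prepares the next input. Define $W$ on $\mathbb R^m\otimes\mathbb R^m$ by

$$(Wz)_{j'i'}=a_{i'}\sum_{j,i}A_{j'i}\,b_j\,z_{ji}.$$

Then $\|W\|\le1$, and every vector in its range has the form $u\otimes a$.

**Proposition 5.2:** If $\operatorname{val}\le v\le1$, then for all $j\ge0$ and $D_l\in\mathcal D$,

$$\|WD_j\cdots WD_1(u\otimes a)\|\le v^{j-1}\|u\|.$$

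For every triple there are sign matrices such that $\|WD_j\cdots WD_1(b\otimes a)\|\ge\operatorname{val}^j$ for all $j$.

*Proof:* Put $\mu(u)=\langle b,|u|\rangle\le\|u\|$. We have $WD(u\otimes a)=u'\otimes a$, where

$$u'=A\operatorname{diag}(\tau)a,\qquad\tau_i=\sum_jb_jD_{(j,i)}u_j,$$

and $D_{(j,i)}$ is the diagonal entry indexed by $(j,i)$. Since $|\tau_i|\le\mu(u)$, we get $\|u'\|\le\mu(u)$ and $\mu(u')\le\operatorname{val}\cdot\mu(u)$. These imply the first claim.

By convexity, the value is attained at some sign vector $\omega$. The choice $D_{(j,i)}=\omega_i\operatorname{sign}u_j$, with $\operatorname{sign}0=1$, gives $\mu(u')=\operatorname{val}\cdot\mu(u)$. Since $\mu(b)=1$, the second claim follows. ∎

*Proof of Theorem 1.1(b):* Fix $v$ and $\lambda$ as in Proposition 5.1, and note that $v>1/2$. Given a triple, build a network with one source unit and layers $0,\dots,k$. Layer $l$ has $q_l^2$ blocks of $m^2$ units, where

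$$q_l=\lceil(\beta v)^{-l}\rceil.$$

The source feeds the single block of layer $0$ with weights $\beta(b\otimes a)$. Each block of layer $l$ feeds each block of layer $l+1$ through $\beta W/(q_lq_{l+1})$. This network is layered, and $\|V\|\le\beta$.

Consider a response $(I-VD)^{-1}V\mathbf 1_i$. Suppose every block of layer $l$ carries $z/q_l$. Then every block of layer $l+1$ carries $\beta W\bar Dz/q_{l+1}$, where $\bar D\in\mathcal D$ is the average of $D$ over the blocks of layer $l$. Moreover, the $\ell_1$ norm on layer $l$ lies between $q_l\|z\|$ and $mq_l\|z\|$.

If $\operatorname{val}\ge\lambda$, take $i$ to be the source and use the sign matrices of Proposition 5.2. Layer $k$ gives

$$\Lambda\ge q_k\beta^{k+1}\lambda^k\ge\beta(\lambda/v)^k.\tag{5}$$

Suppose instead that $\operatorname{val}\le v$. A unit in layer $l$ produces in layer $l+1$ a vector $z=u\otimes a$ with $\|u\|\le\beta/q_l$. Its response in layer $l+j$ therefore has $\ell_1$ norm at most

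$$m\frac{q_{l+j}}{q_l}\beta^jv^{j-2}\le\frac{2m}{v^2}\le8m.$$

The response of the source in layer $l$ is at most $mq_l\beta^{l+1}v^{l-1}\le8m$. Hence

$$\Lambda\le1+8m(k+1).\tag{6}$$

Take $k=\lceil\kappa\ln m\rceil$ for a constant $\kappa$. Then $N=\Theta(m^2(\beta v)^{-2k})$ is polynomial in $m$. As $m\to\infty$, the ratio of (5) to (6) is $N^{\gamma'+o(1)}$, where

$$\gamma'=\frac{\kappa\ln(\lambda/v)-1}{2+2\kappa\ln(1/(\beta v))}.$$

Taking $\kappa$ large, $\lambda$ near $1$ and $v$ near $1/K$ makes $\gamma'>\gamma(K)-\eta$.

By (4), a rule with ratio $O(N^{\gamma(K)-\eta})$ estimates $\Lambda$ within a factor of the same order. It therefore separates (5) from (6) for all large $m$. Bounded $m$ can be handled by enumeration, so Proposition 5.1 gives P = NP. ∎

## VI. ADAPTING ALL UNITS

We now take $\Pi=I$ and prove Theorem 1.2.

### A. A descent estimate

For any $w$ and $w'$,

$$x^*(w')-x^*(w)=(I-V\bar D)^{-1}(w'-w),$$

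where $\bar D\in\mathcal D$ contains secant slopes of the sine. Each slope differs from $\cos x_j^*(w)$ by at most $|x_j^*(w')-x_j^*(w)|$. Put $r=\tanh(x^*(w)-t)$ and $\bar y=(I-\bar DV^T)^{-1}r$. Since $\nabla^2e\preceq I$,

$$E(w')-E(w)\le\langle\bar y,w'-w\rangle+\frac{\|w'-w\|^2}{2\delta^2}.\tag{7}$$

**Proposition 6.1:** Run (1) from equilibrium, with $\epsilon$ below a constant depending only on $\beta$. Define $r$ and $\bar y$ using $(w,w')=(w_n,w_{n+1})$. There are $D_l\in\mathcal D$ such that the vector

$$\tilde y=r+D_1V^Tr+D_1V^TD_2V^Tr+\cdots$$

satisfies

$$E(w_{n+1})-E(w_n)\le-\epsilon\langle\bar y,\tilde y\rangle+O(\epsilon^2\|r\|^2).\tag{8}$$

Moreover, both $\bar y$ and $\tilde y$ equal $y^*(w_n)+O(\epsilon\|r\|^2)$.

*Proof:* Extend the trajectory constantly to negative times. Let $d_l=\|w_{l+1}-w_l\|$ and $q=(1+\beta)/2$, and write $r_n$ for $r$ at time $n$. We prove by induction on $n$ that

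$$d_{n-k}\le(2\epsilon/\delta)q^{-k}\|r_n\|\quad\text{for all }k\ge1.\tag{9}$$

This is trivial for $n=0$. Assume it at time $n$. Sum the inequality

$$\|x_{l+1}-x^*(w_{l+1})\|\le\beta\|x_l-x^*(w_l)\|+d_l/\delta$$

and use the Lipschitz property of $x^*$. Since $\beta<q<1$, we obtain

$$\|x_{n-k}-x^*(w_n)\|=O(\epsilon q^{-k}\|r_n\|),\qquad k\ge0.\tag{10}$$

Unrolling the adjoint update with $D_l=C(x_{n-l+1})$ now gives $y_{n+1}=\tilde y+O(\epsilon\|r_n\|)$. Since $\|\tilde y\|\le\|r_n\|/\delta$, for small $\epsilon$ we have $d_n\le2\epsilon\|r_n\|/\delta$ and

$$\|r_{n+1}\|\ge\|r_n\|-d_n/\delta\ge q\|r_n\|.$$

This proves (9) at time $n+1$, and (7) gives (8).

By (10), the $k$th terms of the series for $\tilde y$ and $y^*$ differ by $O((\beta/q)^k\epsilon\|r\|^2)$. Also $\|\bar D-C(x^*)\|=O(\epsilon\|r\|)$. These prove the last assertion. ∎

### B. Weak coupling

*Proof of Theorem 1.2(a):* We may take $\beta=0.46$. We have $\|\bar y-r\|\le\beta\|\bar y\|$ and $\|\tilde y-r\|\le(\beta/\delta)\|r\|$. If $r\ne0$, both vectors have norm $\Omega(\|r\|)$, and the angle between them is at most

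$$\arcsin\beta+\arcsin(\beta/\delta)<86^\circ.$$

Thus $\langle\bar y,\tilde y\rangle=\Omega(\|r\|^2)$, and (8) gives descent for small $\epsilon$. ∎

### C. A star network

Let unit $0$ be the hub, and let $u$ be the uniform unit vector on $M$ leaves. The star is $V=\beta(u\mathbf 1_0^T+\mathbf 1_0u^T)$, with $\beta=3/4$.

*Proof of Theorem 1.2(b):* Start (1) from the equilibrium with $w_0=x_0=0$. Choose $t$ so that $\tanh(-t)=(7\pi/(12\epsilon))u$, which is possible when $\epsilon\ge2/\sqrt M$.

By symmetry the iterates stay in the span of $u$ and $\mathbf 1_0$. In this basis write $x=(X,\xi)$, $\epsilon y=(Y,\upsilon)$ and $w=(U,\omega)$. Up to errors $O(\epsilon+1/M)=O(\epsilon)$ on bounded sets, the updates are

$$X^+=\beta\sin\xi+U,\quad\xi^+=\beta X+\omega,\quad Y^+=\beta\upsilon+\tfrac{7\pi}{12},\quad\upsilon^+=\beta Y\cos\xi.$$

In this limiting system $\epsilon y_0=\epsilon y_1=\epsilon y_2=(4\pi/3,\pi)$, while $\xi_2=-\pi$ and $\xi_3=-3\pi$. Hence

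$$\epsilon y_3=(\tfrac{4\pi}3,-\pi),\quad\epsilon y_4=(-\tfrac\pi6,-\pi),\quad w_3=(-4\pi,-\pi),\quad w_4=(-4\pi+\tfrac\pi6,0).$$

Equilibria solve $\xi-\beta^2\sin\xi=\beta U+\omega$ and $X=U+\beta\sin\xi$. At $w_3$ we get $\xi=-4\pi$. At $w_4$ we get $\xi=-3\pi+\phi$ with $0<\phi<\pi/8$. So the equilibrium value of $X$ increases by at least $\pi/6-3\pi/32>0$. Since

$$\epsilon e(x)=\epsilon e(0)+\tfrac{7\pi}{12}X+O(\epsilon),$$

we have $E(w_4)>E(w_3)$ for small $\epsilon$.

Now consider an exact gradient step $w'=w-\epsilon y^*$, with arbitrary $w$ and $t$. Let $y(s)=(I-D(s)V)^{-1}r$, where $D(s)$ agrees with $C(x^*)$ on the leaves and has entry $s\in[-1,1]$ at the hub. Then $y^*=y(\cos x_0^*)$.

The leaf entries of $V\bar y$ equal $\beta\bar y_0/\sqrt M=O(1)$. The diagonal of $\bar D-C(x^*)$ has Euclidean norm $O(\epsilon\|r\|)$. The resolvent identity therefore gives $\bar y=y(\bar D_{00})+O(\epsilon\|r\|)$.

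By the rank-one inversion formula, every $y(s)$ lies on the segment between $y(1)$ and $y(-1)$. Write these endpoints as $\hat y\pm d$. Their equations give $d_0=\beta\langle u,\hat y\rangle$, and the leaf part of $d$ has norm at most $\beta|d_0|$. Hence

$$\langle y(1),y(-1)\rangle=\|\hat y\|^2-\|d\|^2\ge(1-\beta^2-\beta^4)\|\hat y\|^2=\tfrac{31}{256}\|\hat y\|^2.$$

Also $\|y(\pm1)\|\ge\|r\|/2$, so $\|\hat y\|\ge\|r\|/4$. Any two points of the segment thus have inner product $\Omega(\|r\|^2)$. By (7), the exact step gives descent for all $\epsilon$ below an absolute constant. ∎

### D. Strong coupling

*Proof of Theorem 1.2(c):* It suffices to treat $\beta=0.99$. Apply Proposition 5.1 with $K=\pi/2$, $v=2/3$ and $\lambda=0.999$. Let $Q$ be a large constant perfect square and $J$ the $Q\times Q$ all-ones matrix. Replace the triple by

$$(A\otimes J/Q,\ a\otimes\mathbf 1/\sqrt Q,\ b\otimes\mathbf 1/\sqrt Q).$$

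This preserves its value. The sign matrices in Proposition 5.2 can then be chosen invariant under permutations of the copies.

The network has $M$ output units and a *core* of $O(m^2)$ units. The core consists of a hub and layers $0,\dots,100$, each a single block. Let $u$ be the uniform unit vector on the outputs, and put $\theta=2/5$. The matrix $V^T$ maps the outputs to the hub by $\theta u^T$, the hub to layer $0$ by $\beta(b\otimes a)$, and each layer to the next by $\beta W$. Thus $\|V\|\le\beta$.

*Case $\operatorname{val}\le v$.* Split $r=r_O+r_C$ into output and core parts. Both $\bar y$ and $\tilde y$ equal $r_O$ on the outputs. In either series, the terms generated by $r_O$ occupy different layers. By Proposition 5.2, each core part therefore has norm at most

$$\theta\sqrt{2+\tfrac1{1-v^2}}\,\|r_O\|+100\|r_C\|\le0.78\|r_O\|+100\|r_C\|.$$

If $\|r_C\|\le\|r_O\|/1000$, this gives $\langle\bar y,\tilde y\rangle\ge\|r\|^2/5$. Otherwise $\|r\|=O(\|r_C\|)=O(m)$. The last assertion of Proposition 6.1 and $\|y^*\|\ge\|r\|/2$ then give

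$$\langle\bar y,\tilde y\rangle\ge\big(\tfrac14-O(\epsilon m)\big)\|r\|^2.$$

By (8), every $\epsilon\le c'/m$ is safe, for an absolute constant $c'>0$.

*Case $\operatorname{val}\ge\lambda$.* Set $x=0$ at the hub and the outputs. In the layers choose $x_j\in\{0,\pi\}$ so that the cosines are the sign matrices of Proposition 5.2. Put $w_0=x-V\sin x$. The vector

$$h=(I-C(x)V^T)^{-1}\mathbf 1_{\rm hub}$$

is supported on the core, and

$$\|h\|^2\ge\sum_{l=0}^{101}(\beta\lambda)^{2l}\ge40.$$

Given $\epsilon\ge M^{-1/2}$, put $G=3\pi/(2\epsilon\theta\|h\|^2)<\sqrt M$ and choose $t$ with $r=Gu$. Then $\nabla E(w_0)=Gu+\theta Gh$. The first update changes the core biases by $-(3\pi/2)h/\|h\|^2$, which has norm at most $1$.

The core receives nothing from the outputs, so its equilibrium moves by a vector $\Delta$ with $\|\Delta\|\le100$. By symmetry, each entry of $\Delta$ in the layers is repeated at least $Q$ times, and so is $O(Q^{-1/2})$. Linearizing the sines in the layers therefore causes an error of Euclidean norm $O(1/Q)$. The hub feeds only the outputs, and $h$ is the gradient of its equilibrium value. Consequently

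$$\Delta_{\rm hub}=-3\pi/2+O(1/Q).$$

Fix $Q$ so large that $\sin\Delta_{\rm hub}\ge0.8$. The outputs move by $(\theta\sin\Delta_{\rm hub}-\epsilon G)u$. By convexity of $e$,

$$E(w_1)-E(w_0)\ge\theta G\Big(\sin\Delta_{\rm hub}-\frac{3\pi}{2\theta^2\|h\|^2}\Big)\ge\theta G(0.8-0.74)>0.$$

Thus no $\epsilon\ge M^{-1/2}$ is safe.

The optimal step-sizes in the two cases differ by a factor $\Omega(\sqrt M/m)$. Take $M=m^\kappa$ for an integer $\kappa>\max\{2,1/\eta\}$. Then $N=\Theta(M)$, and a rule with ratio $O(N^{1/2-\eta})$ separates the cases for large $m$. Proposition 5.1 gives P = NP. ∎

## VII. CONCLUSION

When any set of units may be adapted, the best step-size for a sine network is, up to constants, the reciprocal of its influence. On layered networks, semidefinite programming lowers the exponent of the ratio from the $1/2$ of [1] to $\gamma(K_G)$. Under the Unique Games Conjecture and P ≠ NP, it cannot be lowered further. When all units are adapted and $\beta\ge0.99$, the exponent of [1] is already optimal unless P = NP.

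Two gaps remain. For networks that are not layered, the lower bounds of Theorem 1.1 apply, but we have no ratio better than $O(\sqrt N)$. For $\Pi=I$, the dependence on network size begins somewhere between $\beta=0.46$ and $\beta=3/4$, and we prove hardness only from $0.99$. All our negative results concern descent at every step. They do not exclude convergence at larger step-sizes.

## REFERENCES

[1] T. Flynn, "Convergence of one-step adjoint methods," *Proc. MTNS*, 2016.

[2] L. B. Almeida, "A learning rule for asynchronous perceptrons with feedback in a combinatorial environment," *Proc. IEEE ICNN*, 1987.

[3] F. J. Pineda, "Generalization of back-propagation to recurrent neural networks," *Phys. Rev. Lett.* 59, 1987.

[4] T. Flynn, "A persistent adjoint method with dynamic time-scaling and an application to mass action kinetics," arXiv:2005.00215.

[5] K. Ji, M. Liu, Y. Liang and L. Ying, "Will bilevel optimizers benefit from loops," *NeurIPS*, 2022.

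[6] Y. Zhou et al., "Sharper analysis of single-loop methods for bilevel optimization," arXiv:2607.10263.

[7] "Surrogate tracking for single-loop Hessian-free bilevel optimization: sharp $\kappa^4$ scaling and tight step sizes," arXiv:2612.27908.

[8] A. Virmaux and K. Scaman, "Lipschitz regularity of deep neural networks: analysis and efficient estimation," *NeurIPS*, 2018.

[9] M. Jordan and A. G. Dimakis, "Exactly computing the local Lipschitz constant of ReLU networks," *NeurIPS*, 2020.

[10] A. Raghunathan, J. Steinhardt and P. Liang, "Certified defenses against adversarial examples," *ICLR*, 2018.

[11] M. Fazlyab, A. Robey, H. Hassani, M. Morari and G. J. Pappas, "Efficient and accurate estimation of Lipschitz constants for deep neural networks," *NeurIPS*, 2019.

[12] Z. Wang, G. Prakriya and S. Jha, "A quantitative geometric approach to neural-network smoothness," *NeurIPS*, 2022.

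[13] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.* 35, 2006.

[14] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.* 49, 2012.

[15] J. Briët, O. Regev and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing* 13, 2017.

[16] P. Raghavendra and D. Steurer, "Towards computing the Grothendieck constant," *SODA*, 2009.

[17] J. A. Tropp, "Column subset selection, matrix factorization, and eigenvalue optimization," *SODA*, 2009.
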